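# Timescale Graphical Event Models Learn Every Stationary Point Process They Can Approximate

Claude

*Autonomous unpublished manuscript*

(With an Appendix Containing Proofs)

## Abstract

Recursive Timescale Graphical Event Models (RTGEMs) describe both the dynamics of an event stream and the dependencies among its event types. Gunawardana and Meek (2016) showed that they approximate point processes with finite horizons and bounded, positive, Lipschitz intensities. Learnability was established only for data generated by an RTGEM that satisfies a faithfulness condition.

We show that RTGEMs approximate a stationary process of finite mean rate if and only if it has conditional intensities with $\mathbf E[\lambda\log^+\lambda]<\infty$. We then give one algorithm that makes consistent predictions for every such process, without smoothness, boundedness, mixing or finite-horizon assumptions. Almost surely, it recovers the dependency graph of every process in the original Lipschitz class, and the minimal model of every RTGEM, without faithfulness. For every ergodic process in the larger class, it eventually misses no dependency between distinct labels, and it selects a sparsest graph on a set of times of upper density one. No algorithm can strengthen this last guarantee to convergence, even for continuous intensities.

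## 1 Introduction

A model of an event stream is typically used to predict future events and to determine which types of event influence which others. A universal model class should support both tasks when the data come from outside the class.

Gunawardana and Meek (2016), henceforth GM, proposed RTGEMs for this purpose. Their approximation theorem (their Theorem 1) covers smooth finite-horizon processes. Their learning theorems (their Theorems 9 and 10) require the process to be an RTGEM and to be free of certain cancellations, which they call detailed balance. They conjectured that predictive consistency extends to all smooth finite-horizon processes. They also asked whether structure can be learned outside the model class, and whether processes with unbounded memory can be treated.

We address these three questions. First, we replace the hypotheses of the approximation theorem by a necessary and sufficient entropy condition (Theorem 1). Second, we show that the conjecture fails for the original greedy search (Example 2), but holds for every finite-entropy process once the forward phase of that search is replaced (Theorem 6). Third, we prove structural consistency outside the model class under a Dini condition that permits unbounded memory, together with a weaker guarantee that needs no regularity (Theorem 3). Inside the model class we remove the detailed balance assumption and obtain almost sure recovery (Theorem 4). Finally, we show that continuity alone does not permit consistent graph recovery (Theorem 5).

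## 2 Related Work

Later work on graphical event models includes learning algorithms for the proximal subclass (Bhattacharjya et al., 2018) and heuristics for timescale models (Behrendt, 2020). Other approximating families use recurrent networks (Soen et al., 2021) or iterated integrals (Thams and Hansen, 2021). The relation between entropy rate, conditional intensity and discretization goes back to Papangelou (1978). Our Theorem 1 adapts that circle of ideas to RTGEMs.

Universal forecasting is well developed in discrete time. Morvai et al. (1997) estimate conditional laws by matching quantized contexts. Dębowski (2023) obtains convergence in total variation under a finite-entropy assumption, using Cesàro averages of mixtures over all orders and quantization levels. The existence of some universal predictor is therefore not the point of Theorem 6. Its point is that a single RTGEM suffices, with a learned graph, BIC-selected timescales and clipped maximum likelihood parameters. Such plug-in partitioning estimates need not be strongly consistent for ergodic data (Györfi et al., 1998).

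Our graphs are the local independence graphs of Didelez (2008). Existing methods include estimators for Hawkes processes (Eichler et al., 2017) and tests that require convergence rates for nuisance estimators (Christgau et al., 2023). For i.i.d. data, Shah and Peters (2020) showed that conditional independence is hard to test, by hiding dependence at fine scales. Boeken et al. (2026) and Sutherland (2026) study the pointwise form of this obstruction, and the former restore testability under equicontinuity. Theorems 3 and 5 are counterparts for one realization of a point process, and Theorem 5 borrows the fine-scale idea. The counters in Algorithm 1 are a standard device for refutation in the limit (Kelly, 1996).

## 3 Background

A realization is a locally finite set of events $(t,l)$ with distinct times and labels in a finite set $\mathcal L$. We write $N_l$ for the counting measure of label $l$, $x_T$ for the events in $(0,T]$, and $P_T$ for their law. The *history* at time $t$ lists the ages and labels of earlier events:
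$$h_t=\{(t-s,l):(s,l)\text{ is an event},\ s<t\}.$$
Its restriction to labels in $S\subseteq\mathcal L$ is $[h_t]_S$.

### 3.1 Recursive Timescale GEMs

We recall the models of GM, with their count threshold of one and with their initial horizon as the unit of time.

A model $M$ consists of a directed graph on $\mathcal L$, with loops allowed, and a *timescale* for each edge. A timescale is a partition of some $(0,b]$ into half-open intervals. The parent count vector $c_l(h)$ records, for each parent $l'\in\mathrm{Pa}(l)$ and each interval in the timescale of $l'\to l$, whether $h$ contains an $l'$-event with age in that interval. We call its values *cells* and denote their set by $C_l$. The class $\mathrm{Markov}(M)$ consists of the processes that start from the empty history and whose intensity for each label is a strictly positive function of its cell.

RTGEMs are generated from the edgeless model by three operations: adding an edge with timescale $\{(0,1]\}$, halving an interval, and appending $(b,2b]$ to a timescale that ends at $b$. We write $M'\le M$ if a sequence of operations takes $M'$ to $M$. If one operation does so, $M'$ is an *immediate projection* of $M$. By Proposition 5 of GM, if some RTGEM represents $P$, then there is one, $M^*(P)$, that is $\le$ every RTGEM representing $P$.

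The *grid model* $F_m(G)$ is the RTGEM with graph $G$ in which every timescale divides $(0,2^m]$ into intervals of length $2^{-m}$. As $m$ grows, its cells for label $l$ form nested partitions that generate the $\sigma$-field of $[h]_{\mathrm{Pa}(l)}$.

### 3.2 Classes of Processes

**Definition 1.** Consider a stationary process on $\mathbb R\times\mathcal L$ with finite mean rate, and let $\nu$ be the law of $h_0$. The process has *finite entropy* if there are measurable functions $\lambda_l\ge0$ such that $\lambda_l(h_t)$ is the intensity of $N_l$ given the entire past, and $\nu(\lambda_l\log^+\lambda_l)<\infty$.

Here $\nu(f)=\int f\,d\nu$.

**Definition 2.** A *finite-horizon* process starts from the empty history and has bounded measurable intensities $\lambda_l(h)$ that ignore events older than some $t_h>0$. It is *positive* if these intensities are bounded away from zero. It is *smooth* if, in addition, there are $C$ and $\alpha\in(0,1]$ such that
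$$|\lambda_l(h)-\lambda_l(h')|\le C\|a-a'\|_2^\alpha$$
whenever $h,h'$ have the same label sequence and have age vectors $a,a'$.

The processes in GM's approximation theorem are smooth with $\alpha=1$.

**Definition 3.** A process $P$ is *regular* if its law on $(0,\infty)$ is absolutely continuous with respect to that of a finite-entropy stationary process $\bar P$. We call $P$ *ergodic* if $\bar P$ is ergodic. The symbols $\lambda_l$ and $\nu$ then refer to $\bar P$.

Every finite-horizon process is regular and ergodic, with the same intensity functions (Lemma 8).

**Example 1.** Suppose the event rates are determined by a hidden stationary finite-state Markov chain. The observed intensities are conditional means of bounded rates, so the process has finite entropy, although it generally has no finite horizon. Stationary Hawkes processes with square-integrable intensities also have finite entropy.

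A graph is *valid* for $P$ if each $\lambda_l$ is $\nu$-a.s. a function of $[h]_{\mathrm{Pa}(l)}$. A positive finite-horizon process has a valid graph $G^*$ that is contained in every other valid graph (Lemma 8).

## 4 Universal Approximation

**Theorem 1.** *For a stationary process $P$ with finite mean rate, the following are equivalent.*

1. *$P$ has finite entropy.*
2. *For every $\epsilon>0$, some RTGEM $M$ and $\hat P\in\mathrm{Markov}(M)$ satisfy $\limsup_T T^{-1}D(P_T\|\hat P_T)<\epsilon$.*
3. *Some RTGEM $M$ and $\hat P\in\mathrm{Markov}(M)$ satisfy $\liminf_T T^{-1}D(P_T\|\hat P_T)<\infty$.*

*In statement 2, the graph of $M$ can be any valid graph. Moreover, every finite-horizon process admits approximations with $\sup_{T>0}T^{-1}D(P_T\|\hat P_T)<\epsilon$.*

Thus the infimum of the divergence rate over RTGEMs is either zero or infinite. The last assertion gives GM's theorem with neither continuity nor a lower bound on the intensities.

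## 5 Consistency

GM's algorithm greedily refines the edgeless model under BIC and then greedily coarsens the result. It does not predict all smooth processes consistently, because the cancellation in their Example 3 can also occur in the smooth class.

**Example 2.** Take one label and a small, nonzero $C^\infty$ function $\chi$ with compact support in $(0,1)$. Let the first event arrive at rate one, and let subsequent gaps $U$ be i.i.d. with survival function $\bar F(u)=e^{-u}-\chi'(u)$. The hazard is positive and Lipschitz, and equals one for $u\ge1$. The process is therefore smooth with $\alpha=1$.

The only available first move adds a loop with two cells. Apart from boundary terms, event count minus duration in these cells is a sum of i.i.d. copies of $\mathbf 1\{U\le1\}-\min(U,1)$ and of $\mathbf 1\{U>1\}-(U-1)_+$, respectively. Both have mean zero. The likelihood gain is at most $\sum_j(n_j-d_j)^2/d_j=O_P(1)$, where $n_j,d_j$ are the counts and durations, while the added penalty is $\log T$.

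With probability tending to one, the search therefore returns a Poisson model, whose rate tends to one. But when the last event has age $u$, the true probability of no event in the next $\Delta$ units is $\bar F(u+\Delta)/\bar F(u)$. This differs from $e^{-\Delta}$ on a set of ages with positive limiting probability. □

We replace the forward search by a slowly growing grid.

### 5.1 Parametric Consistency

Let $T_k=\exp(k^24^k)$ for $k\ge1$. Throughout, $k=k(T)$ is the *stage* defined by $T_k\le T<T_{k+1}$, and $H=2^k$. Let $K$ be the complete graph, including loops. The total number $J$ of cells, over all labels and all models $M\le F_k(K)$, satisfies
$$J=\exp(O(4^k))=T^{o(1)}.$$

For such a model, let $n_{l,j}$ be the number of $l$-events in $(H,T]$ that occur in cell $j$, and let $d_{l,j}$ be the time spent in that cell. Both are determined by $x_T$. Cells are left-continuous step functions of time, so $d_{l,j}=0$ implies $n_{l,j}=0$. The maximum likelihood estimate $\hat\lambda^M_l(h)$ is $n_{l,j}/d_{l,j}$ at $j=c_l(h)$, with $0/0=0$. We use GM's BIC score on these statistics:
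$$\mathcal S_T(M)=\sum_{l,j}\Big(n_{l,j}\log\frac{n_{l,j}}{d_{l,j}}-n_{l,j}\Big)-\sum_l|C_l|\log T .$$

Write $\hat\lambda^G$ for the estimate in $F_k(G)$, and define
$$\|f\|_T=\frac1T\int_H^T|f(h_t)|\,dt,\qquad V_T(G)=\sum_l\|\hat\lambda_l^G-\hat\lambda_l^K\|_T .$$
The statistic $V_T(G)$ measures how much the fit changes when only the edges of $G$ are allowed. Let $\lambda_l^G$ be the conditional expectation of $\lambda_l$ under $\nu$ given $[h]_{\mathrm{Pa}(l)}$.

**Lemma 2.** *Let $P$ be regular and ergodic. If $G$ is valid or contains all loops, then almost surely*
$$\|\hat\lambda_l^G-\lambda_l^G\|_T\to0,\qquad V_T(G)\to\sum_l\nu(|\lambda_l-\lambda_l^G|).$$
*The last limit is zero exactly when $G$ is valid.*

### 5.2 The Learning Algorithm

Call an edge between distinct labels a *cross edge*, and let $G^\circ$ be $G$ with all loops added. Convergence in Lemma 2 comes with no rate. We therefore give each graph its own tolerance, which tightens only after that graph has met it.

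**Algorithm 1** GraphSearch($k$)

```
r(G) ← 1 for every graph G
for i = 1, ..., k do
    accept at stage i every G with V_{T_i}(G) ≤ 1/r(G)
    r(G) ← r(G) + 1 for every G just accepted
return a graph accepted at stage k with the fewest cross edges,
       and among those, one with the fewest loops
```

**Algorithm 2** Learn($T$)

```
Ĝ_T ← GraphSearch(k(T))
M ← F_k(Ĝ_T°)
while some immediate projection M' of M has S_T(M') > S_T(M) do
    M ← M'
return Ĝ_T and M̂_T = M
```

Ties are resolved in a fixed order. Since $V_T(K)=0$, some graph is always accepted. The loop in Algorithm 2 is GM's BackwardSearch. For prediction, we give $\hat M_T$ the parameters $\kappa_T(\hat\lambda^{\hat M_T})$, where $\kappa_T$ clips to $[1/T,\log T]$.

### 5.3 Structural Consistency

A valid graph is *sparsest* if no valid graph has fewer cross edges. For a positive finite-horizon process, this means that its cross edges are those of $G^*$.

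**Definition 4.** Let $a_m(G)=\sum_l\min_g\nu(|\lambda_l-g|)$, where $g$ ranges over functions of the cell of $l$ in $F_m(G)$. The graph $G$ satisfies the *Dini condition* if $\sum_m a_m(G)<\infty$.

Since $F_m(G)$ has mesh $2^{-m}$ and horizon $2^m$, this allows the error to decay at a merely polylogarithmic rate in both.

**Theorem 3.** *Let $P$ be regular and ergodic. Almost surely:*

*(a) For all large $T$, the graph $\hat G_T^\circ$ is valid, as is the graph of $\hat M_T$ with all loops added.*

*(b) The set $I$ of times at which $\hat G_T^\circ$ is sparsest has upper density one, meaning that $\limsup_T|I\cap(0,T]|/T=1$.*

*(c) If some sparsest graph satisfies the Dini condition, then $\hat G_T^\circ$ is sparsest for all large $T$.*

*(d) If $P$ is smooth, then $\hat G_T=G^*$ for all large $T$, including its loops.*

By (a), whenever $T$ is large and $\hat G_T^\circ$ is sparsest, $\hat M_T$ has the same cross edges as $\hat G_T$. If the sparsest graph is unique up to loops, (a) and (b) together identify it: its cross edges are exactly those selected at all but finitely many stages.

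Inside the model class, the timescales are recovered as well.

**Theorem 4.** *If $P\in\mathrm{Markov}(M)$ for some RTGEM $M$, then almost surely $\hat M_T=M^*(P)$ for all large $T$, whether or not $P$ exhibits detailed balance.*

The next result shows that no estimator satisfying (a) can always be correct on a set of times of positive lower density. In particular, (b) cannot be strengthened to convergence.

**Theorem 5.** *Let $\mathcal L=\{\mathtt A,\mathtt B,\mathtt C\}$, and let $\Gamma_T$ be a graph estimator, jointly measurable in $T$ and the data. Suppose that $P(\mathtt C\to\mathtt B\in\Gamma_T)\to1$ for every smooth process with $\alpha=1$ whose graph $G^*$ contains this edge. Then there is a finite-horizon process with uniformly continuous intensities in $[1/2,3/2]$ whose graph $G^*$ lacks the edge, and for which $\Gamma_T$ almost surely includes it on a set of times of upper density one.*

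### 5.4 Predictive Consistency

Let $p(\cdot\mid x_T)$ be the true conditional density of the events in $(T,T+\Delta]$, and let $\hat p(\cdot\mid x_T)$ be their density under the model learned at time $T$.

**Theorem 6.** *For every regular process $P$ and all $\epsilon,\Delta>0$,*
$$P\left(\left|\log\frac{p(x_{T+\Delta}\mid x_T)}{\hat p(x_{T+\Delta}\mid x_T)}\right|>\epsilon\right)\to0\qquad(T\to\infty).$$
*The expected total variation distance between these two conditional laws also tends to zero.*

Together with Theorem 1, this shows that the algorithm learns every stationary process of finite mean rate that RTGEMs can approximate.

A good fit averaged over the past does not by itself control the particular cells visited next. The following lemma provides that control from stationarity alone.

**Lemma 7.** *Let $(c_t,g_t)$ be a measurable stationary process, where $c_t$ takes at most $J$ values and $g_t\ge0$. For $w>0$, let $D$ be the Lebesgue measure of $\{t\in[-w,0]:c_t=c_0\}$, and let $A$ be the average of $g_t$ over this set. Then for all $y,\eta>0$,*
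$$P(D\le y)\le \frac{Jy}{w},\qquad \mathbf E A\le2\eta+4\,\mathbf E\big[g_0\log^+(g_0/\eta)\big].$$

## 6 Conclusions

Finite entropy characterizes the stationary processes that RTGEMs approximate, and it suffices for learning to predict them. Convergence of the learned graph needs more: a Dini condition suffices, whereas continuity does not.

The results are asymptotic. Our grid schedule is chosen for the proofs rather than for practical sample sizes, and we do not determine optimal learning rates. For general processes with unbounded memory, our structural results concern cross edges only.

## A Proofs

We use the following standard facts (Brémaud, 1981; Daley and Vere-Jones, 2008).

- Given the past before a bounded interval, the events in that interval have density $\prod_i\lambda_{l_i}(h_{t_i})\exp\{-\sum_l\int(\lambda_l(h_t)-1)\,dt\}$ with respect to unit-rate Poisson processes.
- If an integrable counting process has continuous compensator $A$, its compensated version $Z$ is a martingale with $\mathbf EZ_t^2=\mathbf EA_t$. By van de Geer (1995, Lemma 2.1),
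$$P(\exists t:|Z_t|\ge y,\ A_t\le v)\le2e^{-y^2/(2(v+y))}.\tag{1}$$
- An increasing process $R$ that starts at zero and has continuous compensator $A$ satisfies Lenglart's inequality, $P(R_t\ge\epsilon)\le\delta/\epsilon+P(A_t\ge\delta)$.

Put $\phi(a,b)=a\log(a/b)-a+b$. The inequality $\log z\le z-1$ gives
$$(\sqrt a-\sqrt b)^2\le\phi(a,b)\le(a-b)^2/b.\tag{2}$$

The algorithm sees only events after time zero. It therefore suffices to prove its almost sure properties under $\bar P$. Constants $C$ may depend on the process, and we omit the label from $n_{l,j}$ and $d_{l,j}$ when it is fixed.

### A.1 Finite-Horizon Processes

**Lemma 8.** *Let $P$ be a finite-horizon process with intensities at most $B$.*

*(a) There is an ergodic stationary process $\bar P$ with the same intensity functions, obtained by thinning a Poisson process. For every $H_0\ge t_h$, we have $P\le e^{|\mathcal L|BH_0}\bar P$ on $[-H_0,\infty)$, where $P$ has no events at negative times.*

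*(b) Under $\bar P$, events determined by $(-\infty,0]$ and by $(s,\infty)$ have covariance at most $Ce^{-\gamma s}$ in absolute value, for some $\gamma>0$.*

*(c) If $P$ is positive, every cell of every $M\le F_k(K)$ has $\nu$-measure at least $e^{-Ck4^k}$. A graph is then valid if and only if $\lambda_l(w)=\lambda_l([w]_{\mathrm{Pa}(l)})$ for all $l$ and Poisson-almost every history $w$ on $(0,t_h]$. There is a smallest valid graph.*

*Proof.* We use Poisson embedding (Brémaud and Massoulié, 1996). Take a unit-rate Poisson process on $\mathbb R\times\mathcal L\times[0,B]$, and retain a point $(t,l,z)$ when $z\le\lambda_l(h_t)$. Every time is preceded by a gap of length $t_h$ in this driving process, and the decisions after such a gap do not depend on earlier points. This defines a shift-equivariant function of the driving process, which is therefore stationary and ergodic. Conditioning on the absence of driving points in $[-H_0,0]$ gives $P$ on $[-H_0,\infty)$. This proves (a).

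If the driving process has a gap of length $t_h$ in $(0,s]$, the events after $s$ are determined by driving points after zero. The probability that there is no such gap is at most $(1-e^{-|\mathcal L|Bt_h})^{\lfloor s/t_h\rfloor}$. This proves (b).

For (c), let $b\in(0,1]$ be a lower bound on the intensities. A cell of $F_k(K)$ with $n\le|\mathcal L|4^k$ occupied entries is realized by placing one event in each of them and none elsewhere. By the density formula, this has probability at least $(b2^{-k})^ne^{-|\mathcal L|B2^k}$. Cells of coarser models are nonempty unions of these cells.

Given all older events, the law of the recent history $w$ is equivalent to the Poisson law. If $\lambda_l$ is a.s. a function of $[h]_S$, fixing a typical older history shows that $\lambda_l(w)=g([w]_S)$ Poisson-a.e., for some $g$. Under the Poisson law, the labels outside $S$ are independent of those in $S$ and are absent with positive probability. Hence $g([w]_S)=\lambda_l([w]_S)$ a.e. This proves that the criterion is necessary, and it is clearly sufficient.

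Preimages of Poisson-null sets under $w\mapsto[w]_S$ are null. Thus, if $S$ and $S'$ both satisfy the criterion, then $\lambda_l(w)=\lambda_l([w]_S)=\lambda_l([w]_{S\cap S'})$ a.e. Valid graphs are therefore closed under intersection. □

### A.2 Universal Approximation

*Proof of Theorem 1.* **Statement 1 implies statement 2.** Let $G$ be valid, and let $\lambda_{l,m}$ be the conditional mean of $\lambda_l$ given its cell in $F_m(G)$. Then $\lambda_{l,m}\to\lambda_l$ a.s. For $\eta>0$, give $\hat P$ the parameters $f_l=\lambda_{l,m}+\eta$. We have
$$\nu(\phi(\lambda_l,f_l))\le\nu(\lambda_l\log\lambda_l)-\nu(\lambda_{l,m}\log\lambda_{l,m})+\eta .$$
Since $z\log z$ is bounded below, Fatou's lemma makes the right side at most $2\eta$ for large $m$.

Condition on the past at time zero. Convexity of relative entropy and the density formula give
$$D(P_T\|\hat P_T)\le T\sum_l\nu(\phi(\lambda_l,f_l))+O(1).$$
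The last term covers $t\le2^m$, when $\hat P$ uses a truncated history. It is bounded in $T$ because $P$ has finite entropy and $f_l$ takes finitely many positive values. Taking $\eta$ small proves statement 2, which implies statement 3.

For a finite-horizon process, apply the same construction to $\bar P$ with the complete graph, keeping the horizon fixed at a power of two $H_0\ge\max(t_h,1)$ and refining only the mesh. Lemma 8(a) gives, for every $T$,
$$D(P_T\|\hat P_T)=\sum_l\int_0^T\mathbf E_P\,\phi(\lambda_l(h_t),f_l(h_t))\,dt\le2|\mathcal L|\eta\, e^{|\mathcal L|BH_0}\,T .$$

**Statement 3 implies statement 1.** Let $C$ be the finite lower limit, and let $B$ bound the parameters of $\hat P$. Define a finite measure on histories by $\mu_l(u)=\mathbf E\int_{(0,1]}u(h_t)N_l(dt)$.

Let $u\ge0$ be a function of the cell in some $F_m(K)$. When $u$ is evaluated on observed histories,
$$\exp\Big\{\int_0^Tu\,dN_l-B\int_0^T(e^u-1)\,dt\Big\}$$
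has $\hat P$-mean at most one, because it is bounded by a likelihood ratio. Apply the inequality $\mathbf E_PX\le D(P_T\|\hat P_T)+\log\mathbf E_{\hat P}e^X$ to its logarithm and divide by $T$. The initial interval $(0,2^m]$ is negligible in the limit, so
$$\mu_l(u)\le C+B\,\nu(e^u-1).$$
Martingale approximation under $\mu_l+\nu$ extends this inequality to all bounded measurable $u\ge0$.

Taking $u$ to be a large multiple of the indicator of a $\nu$-null set shows that $\mu_l\ll\nu$. Put $\lambda_l=d\mu_l/d\nu$. Taking $u=\log^+\min(\lambda_l,R)$ and letting $R\to\infty$ gives
$$\nu(\lambda_l\log^+\lambda_l)\le C+B\nu(\lambda_l)<\infty .$$
Finally, Campbell's formula gives, for all measurable $z\ge0$,
$$\mathbf E\int z(t,h_t)N_l(dt)=\iint z(t,h)\,\mu_l(dh)\,dt=\mathbf E\int z(t,h_t)\lambda_l(h_t)\,dt .$$
This covers the integrands $\mathbf 1_E\mathbf 1_{(a,b]}(t)$ with $E$ determined by the events up to time $a$. Hence $\lambda_l(h_t)$ is the intensity. □

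### A.3 Parametric Consistency

*Proof of Lemma 2.* Fix $l$. If $G$ is valid, then $\lambda_l^G(h_t)$ is an intensity of $N_l$ in the full filtration. If $l\in\mathrm{Pa}(l)$, it is an intensity in the filtration of the labels in $\mathrm{Pa}(l)$. Indeed, an event in that filtration at time $a$ is determined by $[h_t]_{\mathrm{Pa}(l)}$ for each $t>a$, so the tower property applies.

In either case, for each cell $j$ of each $F_m(G)$,
$$Z_j(t)=\int_0^t\mathbf 1\{c_l(h_s)=j\}\big(N_l(ds)-\lambda_l^G(h_s)\,ds\big)$$
is a martingale with $\mathbf EZ_j(t)^2\le t\nu(\lambda_l)$. Doob's inequality gives
$$P\Big(\sup_{t\le2^i}|Z_j(t)|>\tfrac14\,2^{5i/8}\Big)\le C2^{-i/4}.$$
There are $2^{o(i)}$ cells with $m\le k(2^i)$. By Borel–Cantelli, almost surely, for all large $T$ and all cells of $F_k(G)$,
$$\Big|n_j-\int_H^T\mathbf 1\{c_l(h_t)=j\}\lambda_l^G(h_t)\,dt\Big|\le T^{5/8}.\tag{3}$$

For any function $g$ of these cells, $\|\hat\lambda_l^G-g\|_T=T^{-1}\sum_j|n_j-g_jd_j|$. Since $J=T^{o(1)}$, (3) yields, for large $T$,
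$$\|\hat\lambda_l^G-\lambda_l^G\|_T\le2\|\lambda_l^G-g\|_T+T^{-1/4}.\tag{4}$$
For $g$ defined on a fixed grid, the ergodic theorem shows that the right side tends to $2\nu(|\lambda_l^G-g|)$, which can be made arbitrarily small. This proves the first assertion. Applying it to $G$ and $K$, and applying the ergodic theorem to $|\lambda_l-\lambda_l^G|$, proves the second. □

**Lemma 9.** *For a finite-horizon process, almost surely, for all large $T$, every cell $j$ of every $M\le F_k(K)$ satisfies $|d_j/T-\nu(j)|\le2T^{-1/8}$.*

*Proof.* By Lemma 8(b), the time spent in $j$ during $(0,T]$ has variance at most $CTH$ under $\bar P$. By Chebyshev's inequality and a union bound, the probability that some cell deviates from its mean by more than $T^{7/8}$ is at most $T^{-3/4+o(1)}$. This is summable along $T=i^2$. For $(i-1)^2<T\le i^2$, every relevant cell is among those considered at time $i^2$. Replacing $(0,i^2]$ by $(H,T]$ changes its duration by $O(\sqrt T)$. □

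### A.4 Structural Consistency

We first record two deterministic inequalities. On each cell of $F_k(G)$, the estimate $\hat\lambda_l^G$ is the duration-weighted average of $\hat\lambda_l^K$. Averaging contracts $\|\cdot\|_T$. Hence, for any functions $f_l$ of the cells of $F_k(G)$,
$$V_T(G)\le2\sum_l\|\hat\lambda_l^K-f_l\|_T.\tag{5}$$

Next, let $M$ be any model visited by the backward search from $F=F_k(\hat G_T^\circ)$. Let $\pi(j)$ be the cell of $M$ that contains the cell $j$ of $F$. The log-likelihood lost in passing from $F$ to $M$ is $\sum_{l,j}d_{l,j}\phi(\hat\lambda^F_{l,j},\hat\lambda^M_{l,\pi(j)})$. Since $\mathcal S_T(M)\ge\mathcal S_T(F)$, (2) gives
$$\sum_{l,j}d_{l,j}\Big(\sqrt{\hat\lambda^F_{l,j}}-\sqrt{\hat\lambda^M_{l,\pi(j)}}\Big)^2\le J\log T=T^{o(1)}.\tag{6}$$

*Proof of Theorem 3.* **(a)** A graph with $\liminf_T V_T(G)>0$ is accepted only finitely often, since otherwise its tolerance would tend to zero. If $G^\circ$ is invalid, then (5) gives $V_T(G)\ge V_T(G^\circ)/2$, and the latter has a positive limit by Lemma 2. There are finitely many graphs, so $\hat G_T^\circ$ is eventually valid. It also follows that $V_T(\hat G_T^\circ)\to0$.

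There are $O(T)$ observed events, so (6) and Cauchy–Schwarz give $\sum_l\|\hat\lambda_l^F-\hat\lambda_l^{\hat M_T}\|_T\le T^{-1/2+o(1)}$. Let $G'_T$ be the graph of $\hat M_T$ with all loops added. By (5), $V_T(G'_T)\to0$. Lemma 2 shows that $G'_T$ is eventually valid.

**(b)** A sparsest graph $G$ has $V_T(G)\to0$. It is accepted infinitely often, since otherwise its tolerance would eventually be a positive constant. At each such large stage, the selected graph has no more cross edges than $G$, so $\hat G_T^\circ$ is sparsest by (a). The selected graph is constant on $[T_k,T_{k+1})$, and $T_k/T_{k+1}\to0$.

**(c)** Let $G$ be sparsest and satisfy the Dini condition, and let $g_{l,m}$ attain the minima in Definition 4. Since $a_m(G)$ is nonincreasing, Cauchy condensation gives $\sum_i2^ia_{2^i}(G)<\infty$. Therefore
$$R_q=\sum_{i\ge q}2^i\sum_l|\lambda_l-g_{l,2^i}|$$
satisfies $\nu(R_q)\to0$ as $q\to\infty$. If $2^i\le k<2^{i+1}$ with $i\ge q$, apply (4) to both $G$ and $K$ with $g=g_{l,2^i}$. This gives
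$$kV_{T_k}(G)\le8\|R_q\|_{T_k}+2|\mathcal L|kT_k^{-1/4}.$$
Letting first $k$ and then $q$ tend to infinity shows that $kV_{T_k}(G)\to0$. At stage $k$ we have $r(G)\le k$, so $G$ is accepted at every large stage. Now apply (a).

**(d)** We first verify the Dini condition for $G^*$. Fix $l$ and an integer $H_0\ge t_h$. By Lemma 8(c), $\lambda_l$ may be evaluated on the parent events of age at most $H_0$. Call this configuration separated if no two of its events, of any labels, share an interval of the grid with mesh $2^{-m}$.

Two separated configurations with the same occupancy pattern have the same label sequence. If they contain $n$ events, their intensities differ by at most $C(2^{-m}\sqrt n)^\alpha$. Approximate $\lambda_l$ by its value at one separated representative of each pattern, and by zero if there is none. By Poisson domination, $n$ has finite mean and separation fails with probability $O(2^{-m})$. Thus $a_m(G^*)=O(2^{-\alpha m})$. The proof of (c) shows that $G^*$ is accepted at every large stage.

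It remains to exclude every invalid $G$, including those that only lack a loop. For some $l$, the $L^1(\nu)$ distance $\rho$ from $\lambda_l$ to the closed subspace of functions of $[h]_{\mathrm{Pa}(l)}$ is positive. Choose a function $g$ of the cells of a fixed $F_m(K)$, with values in $[0,B]$, such that $\nu(|\lambda_l-g|)<\rho/4$. Put $f=\min(\hat\lambda_l^G,B)$. By Lemma 9,
$$\|g-\hat\lambda_l^G\|_T\ge\|g-f\|_T\ge\nu(|g-f|)-2BJT^{-1/8}\ge\tfrac34\rho-o(1).$$
Lemma 2 gives $\|g-\hat\lambda_l^K\|_T\le\rho/4+o(1)$. Hence $\liminf_T V_T(G)\ge\rho/2$. Eventually every accepted graph is valid and so contains $G^*$, and the algorithm selects $G^*$. □

*Proof of Theorem 4.* Write $M^*=M^*(P)$. Every valid graph $G$ contains the graph of $M^*$. Otherwise, by Lemma 8(c), deleting from $M^*$ the edges outside $G$ would give a smaller RTGEM representing $P$. By Theorem 3(a), the search therefore starts at $F\ge M^*$ for all large $T$.

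Lemmas 8(c) and 9, together with $k4^k=o(\log T)$, show that all cells have duration at least $T^{1-o(1)}$, uniformly. By (3), the estimates in $F$ converge uniformly to the true parameters. By (6), $\hat\lambda^M_{l,\pi(j)}-\lambda_{l,j}\to0$ uniformly over cells $j$ of $F$ and visited models $M$. The true intensities take finitely many values, so they are eventually constant on each cell of each visited model. Thus every visited model represents $P$ and is $\ge M^*$.

We next claim that almost surely, for all large $T$, every cell of every model with $M^*\le M\le F_k(K)$ satisfies
$$\frac{(n_j-\lambda_jd_j)^2}{\lambda_jd_j}\le\frac14\log T.\tag{7}$$
During every large stage, the compensator $\lambda_jd_j$ lies in $[T_k^{1/2},BT_{k+1}]$. Cover this range by $O(\log T_{k+1})$ intervals $[v,2v]$ with $v\ge T_k^{1/2}$. Apply (1) with compensator bound $2v$ and $y^2=(v/4)\log T_k$. Since $y\le v$, the probability of violating (7) during stage $k$ with the compensator in $[v,2v]$ is at most $2T_k^{-1/24}$. The union bound over intervals and cells is $e^{O(4^k)}T_k^{-1/24}$, which is summable. This proves the claim.

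If a visited model $M$ differs from $M^*$, it has an immediate projection $M'\ge M^*$. They differ at one label $l$, where $M'$ has half of the $|C_l|$ cells of $M$. The maximized likelihood of $M'$ at this label is at least the true likelihood. By (2) and (7), passing to $M'$ loses at most $\frac14|C_l|\log T$ in log-likelihood, while it saves $\frac12|C_l|\log T$ in penalty. The search can therefore stop only at $M^*$. □

*Proof of Theorem 5.* In all processes below, $\mathtt A$ is a unit-rate Poisson process. Let $u$ be the age of the last $\mathtt A$-event and $v$ the gap between the last two, with $u=v=\infty$ if there are fewer than two. Put $\psi(z)=(1-z)_+$.

For continuous $f$ that vanishes on $[1,\infty]$ and has $\|f\|_\infty\le1/2$, define $P_f$ by
$$\lambda_{\mathtt B}=\lambda_{\mathtt C}=1+\psi(u)f(v).$$
This process has horizon two, uniformly continuous intensities in $[1/2,3/2]$, and no edge $\mathtt C\to\mathtt B$. Coupling through a common Poisson process shows that on $(0,T]$,
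$$\mathrm{TV}(P_f,P_{f'})\le2T\|f-f'\|_\infty.\tag{8}$$

**A Lipschitz process with the edge.** Suppose that $f$ is also Lipschitz, and that $\epsilon>0$ satisfies $\|f\|_\infty+\epsilon\le1/2$. Attach independent hidden fair signs to the $\mathtt A$-events. Replace $f(v)$ by $f(v)+\xi\theta$, where $\xi$ is the latest sign and $\theta=\epsilon\psi(v)$. Call the observed process $Q_{f,\epsilon}$.

Suppose that $n$ events of types $\mathtt B,\mathtt C$ have followed the last $\mathtt A$-event, at delays $u_i\le u$. Bayes' rule gives the observed intensities
$$\lambda_{\mathtt B}=\lambda_{\mathtt C}=1+\psi(u)\big(f(v)+\theta\tanh(W/2)\big),$$
where
$$W=\sum_{i=1}^nw_i-4\theta\int_0^u\psi,\qquad w_i=\log\frac{1+\psi(u_i)(f(v)+\theta)}{1+\psi(u_i)(f(v)-\theta)}.$$
These intensities have horizon two and lie in $[1/2,3/2]$. When $u,v<1$, deleting the $\mathtt C$-events that follow the last $\mathtt A$-event strictly decreases $\lambda_{\mathtt B}$, provided there is at least one. By Lemma 8(c), $G^*$ contains $\mathtt C\to\mathtt B$.

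To check the Lipschitz condition, fix the label sequence and move the age vector along a segment at unit speed. Almost everywhere on the segment, $|W'|\le C(n+1)$. Also $w_i\ge\theta\psi(u_i)\ge\theta\psi(u)$, so $n\theta\psi(u)\le W+1$. It follows that
$$|\lambda_{\mathtt B}'|\le C+C(W+2)\operatorname{sech}^2(W/2),$$
which is bounded independently of $n$. Thus $Q_{f,\epsilon}$ is smooth with $\alpha=1$.

**Imitating it without the edge.** Divide $[0,1]$ into $m$ equal intervals and give each an independent fair sign. Let $g$ equal that sign on the central fraction $1-1/m$ of the interval, vanish at its endpoints, and be linear in between. Set $g=0$ beyond one.

Fix $T$. With probability tending to one as $m\to\infty$, the $\mathtt A$-gaps in $(0,T]$ that are shorter than one fall in the central parts of distinct intervals. Given such $\mathtt A$-events, the values of $g$ at these gaps are independent fair signs. Hence the mixture of $P_{f+\epsilon\psi g}$ over $g$ converges to $Q_{f,\epsilon}$ in total variation on $(0,T]$.

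**Iteration.** Let $Y_T$ be the fraction of times in $(0,T]$ at which the estimator omits the edge. By hypothesis, its mean tends to zero under each $Q_{f,\epsilon}$.

Start with $f_0=0$ and $t_0=1$. At step $i$, put $\epsilon_i=2^{-i-1}/t_{i-1}$, and choose $t_i\ge t_{i-1}+1$ so that $Y_{t_i}$ has mean below $2^{-i}$ under $Q_{f_{i-1},\epsilon_i}$. By the mixture approximation, some realization $g_i$ gives a Lipschitz function $f_i=f_{i-1}+\epsilon_i\psi g_i$ with $\mathbf E_{P_{f_i}}Y_{t_i}\le2\cdot2^{-i}$. Since $\sum_i\epsilon_i\le1/2$, every step is admissible.

The functions $f_i$ converge uniformly to a continuous $f$, and $\|f-f_i\|_\infty\le2^{-i-1}/t_i$. By (8), $\mathbf E_{P_f}Y_{t_i}\le3\cdot2^{-i}$. Therefore $Y_{t_i}\to0$ almost surely under $P_f$. □

### A.5 Predictive Consistency

*Proof of Lemma 7.* Let $D_t,A_t$ be the shifts of $D,A$ to time $t$, with $A_t=0$ when $D_t=0$. Put $I_j=\{t\in[0,w]:c_t=j\}$. For every $y$, the set of $t\in I_j$ with $|I_j\cap[0,t]|\le y$ has measure at most $y$.

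For $t\in I_j$ we have $D_t\ge|I_j\cap[0,t]|$. Hence $|\{t\in[0,w]:D_t\le y\}|\le Jy$. Taking expectations proves the first inequality.

If $t\in I_j$ and $A_t>y$, then
$$|I_j\cap[0,t]|\le D_t\le\frac1y\int_{-w}^w\mathbf 1\{c_s=j\}g_s\,ds .$$
The set of such $t$ therefore has measure at most the right side. Summing over $j$ and taking expectations gives $P(A>y)\le2\mathbf Eg_0/y$.

We finish with the truncation argument of Wiener (1939). Applying this bound to $g\mathbf 1\{g>y\}$ gives $P(A>2y)\le2\mathbf E[g_0\mathbf 1\{g_0>y\}]/y$. Thus
$$\mathbf EA\le2\eta+2\int_\eta^\infty P(A>2y)\,dy\le2\eta+4\mathbf E[g_0\log^+(g_0/\eta)].\qquad\square$$

*Proof of Theorem 6.* Write $\tilde\lambda_l=\kappa_T(\hat\lambda_l^{\hat M_T})$ and
$$U_T=\sum_l\int_T^{T+\Delta}|\tilde\lambda_l(h_s)-\lambda_l(h_s)|\,ds .$$

**Step 1: $U_T\to0$ in probability for stationary ergodic $P$.** Fix a valid graph $G$ that contains all loops. Let $E_T$ be the event that $\hat G_T^\circ=G$ and that (3) holds for $G$ and all labels. By Theorem 3(a), the union of these finitely many events has probability tending to one. It suffices to prove that $\mathbf E[U_T\mathbf 1_{E_T}]\to0$.

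Fix $l$ and $\eta>0$. There is a function $f$ of the cell in a fixed $F_m(G)$ such that $g=|\lambda_l-f|$ satisfies
$$\nu(g\log^+(g/\eta))\le\eta .$$
Indeed, take $f$ to be the conditional mean of $\min(\lambda_l,R)$ given the cell. As $m\to\infty$, $g$ tends to $(\lambda_l-R)_+$ and is bounded by $\lambda_l+R$. Finite entropy permits dominated convergence, first in $m$ and then in $R$. The displayed bound also gives $\nu(g)\le(e+1)\eta\le4\eta$.

For $s\in(T,T+\Delta]$, let $j$ be the cell of $h_s$ in $F_k(G)$. Let $D_s$ be the time spent in that cell during $(H,s]$, and let $A_s$ be the average of $g(h_t)$ over those times. Lemma 7, with $w=s-H\ge T/2$, gives
$$\mathbf EA_s\le6\eta,\qquad P(D_s\le T^{3/4}+\Delta)\le T^{-1/4+o(1)}.$$
The event in the second bound contributes $o(1)$ to $\mathbf E|\tilde\lambda_l(h_s)-\lambda_l(h_s)|$, uniformly in $s$, because $\tilde\lambda_l\le\log T$ and $\lambda_l$ is integrable.

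Outside that event, $d_j\ge T^{3/4}$ and, for large $T$, $D_s\le2d_j$. On $E_T$, (3) then gives
$$|n_j/d_j-\lambda_l(h_s)|\le T^{-1/8}+2A_s+g(h_s).$$
Also, (6) and the inequality $|\kappa_T(a)-\kappa_T(b)|\le2\sqrt{\log T}\,|\sqrt a-\sqrt b|$ give
$$|\tilde\lambda_l(h_s)-\kappa_T(n_j/d_j)|\le T^{-3/8+o(1)}.$$
Finally, $\kappa_T$ is 1-Lipschitz and $\nu(|\kappa_T(\lambda_l)-\lambda_l|)\to0$. Combining these bounds gives $\limsup_T\mathbf E[U_T\mathbf 1_{E_T}]\le16|\mathcal L|\Delta\eta$. Since $\eta$ is arbitrary, the claim follows.

**Step 2: removing ergodicity.** For a stationary process, invariant events are determined by the past up to null sets. Hence, for $E$ determined by the events up to time $a$, the variable
$$\mathbf 1_E\Big(N_l(a,b]-\int_a^b\lambda_l(h_t)\,dt\Big)$$
has conditional mean zero given the invariant $\sigma$-field. Taking rational $a,b$ and countable generating algebras shows that almost every ergodic component has the same intensity functions. Almost every component also has finite entropy. Step 1 and bounded convergence give $U_T\to0$ in probability.

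**Step 3: from intensities to predictions.** Still assuming stationarity, let $q$ be the conditional density of the events in $(T,T+\Delta]$ given the entire past. The density formula gives
$$|\log(\hat p/q)|\le U_T+\sum_{T<t_i\le T+\Delta}\Big|\log\frac{\tilde\lambda_{l_i}(h_{t_i})}{\lambda_{l_i}(h_{t_i})}\Big|.$$
Truncate each summand at one. The fitted intensities are predictable on this interval, and $\min(1,|\log z|)\le2|z-1|$. The truncated sum therefore has compensator at most $2U_T$, and it tends to zero in probability by Lenglart's inequality. When it is less than one, no term has been truncated. Hence $\hat p/q\to1$ in probability, and
$$\mathbf E\,\mathrm{TV}(q,\hat p)=\mathbf E(1-\hat p/q)_+\to0 .$$
The density $p(\cdot\mid x_T)$ is the conditional mean of $q$ given $x_T$, while $\hat p$ is determined by $x_T$. By convexity, $\mathbf E\,\mathrm{TV}(p,\hat p)\to0$. Since $P(|\hat p/p-1|>\epsilon)\le2\mathbf E\,\mathrm{TV}(p,\hat p)/\epsilon$, both assertions hold for stationary $P$.

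**Step 4: regular processes.** We use the merging argument of Blackwell and Dubins (1962). Let $Z_T=dP_T/d\bar P_T$. This martingale converges $P$-a.s. to a finite positive limit. The predictive densities under $P$ and $\bar P$ therefore satisfy $p/\bar p=Z_{T+\Delta}/Z_T\to1$ in $P$-probability. By Step 3 and absolute continuity, $\hat p/\bar p\to1$ in $P$-probability. Thus $\hat p/p\to1$ in probability, and $\mathbf E\,\mathrm{TV}(p,\hat p)=\mathbf E(1-\hat p/p)_+\to0$. □
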